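# Isometry-Regularized Flows Can Coil a Straight Line: Limits of Dimension Recovery with Riemannian Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based pullback Riemannian geometry reads the dimension of a data manifold from the latent variances of an isometry-regularized normalizing flow. We show that optimality for the training loss does not justify this reading, even for unimodal data along a straight line. We study the population loss with volume and isometry penalties, but no Hessian penalty, over all smooth diffeomorphisms of $\mathbb R^d$. The dimension $d\ge2$ and the positive penalty weights are arbitrary and fixed, and the noise width $\sigma$ is small. For an explicit decreasing density on a segment with uniform noise, every near-optimal model has latent variances that agree up to a factor $O(\log^d(1/\sigma))$. Dropping any one latent coordinate then causes a reconstruction error of order one, whatever the decoder, while one principal component achieves $O(\sigma^2)$. In the plane the ratio of the two variances tends to one. If the noise width may vary along the line, we construct an example in every dimension whose optimal excess loss has exact order $\sigma^{2/d}$. Its near-optimal models report dimension $d$ instead of $1$ for every sufficiently small threshold, uniformly in $\sigma$.

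## 1 Introduction

A Riemannian autoencoder (RAE) compresses data by straightening them with a diffeomorphism and discarding the least important coordinates (Diepeveen, 2024). Diepeveen, Batzolis, Shumaylov and Schönlieb (2024), henceforth DBSS, learn the diffeomorphism as a normalizing flow. They give the Gaussian base distribution a trainable diagonal covariance and penalize deviation from isometry on the data. They bound the reconstruction error under the model density, and in their synthetic experiments the number of large variances is close to the intrinsic dimension. Later work treats multimodal data (Diepeveen and Needell, 2025; Brinkmann et al., 2026). Diepeveen and Needell also point out that the penalty gives no control where data are sparse.

The natural next guarantee would say that a minimizer of this loss finds the right dimension. Sorrenson et al. (2020) obtain dimension recovery in nonlinear ICA, using an auxiliary observed variable. Without such information, likelihood and volume preservation cannot determine the variances, because any diagonal map of determinant one can be absorbed into the flow. The isometry penalty removes this symmetry. We ask whether it removes it in favour of the right answer.

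It need not, because a thin object can be bent at very little cost. Take a strip of width $\sigma$ with an exponential density along its length, and roll it up tightly. The point at position $T$ lands at a radius $r$ with $\pi r^2\approx\sigma T$ and at an almost uniform angle. This is the Box–Muller (1958) description of an isotropic Gaussian. Rolling therefore gives an almost perfect likelihood with an almost isometric map. Our task is to make such coils in every dimension and to show that *all* near-optimal models have flat spectra.

Failures of manifold learning on simple domains are known for other objectives. Normalized-output methods fail on long rectangles (Goldberg et al., 2008), and maximum variance unfolding can be inconsistent (Arias-Castro and Pelletier, 2013). The closest result on flows is by Draxler et al. (2024), who show that the best volume-preserving flow rearranges the data density radially. We choose a density whose radial rearrangement is Gaussian. Their analysis has a fixed isotropic base and no isometry penalty, so it does not say which variances are selected. Spirals also arise for elastic wires of zero thickness confined to a given disc (Wojtowytsch, 2018; Mugnai, 2026). Here the wire has volume and the shape of the container is itself optimized. We know of no published inconsistency result for the loss of DBSS.

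### 1.1 Contributions

For the population loss without Hessian penalty, any fixed positive weights, and small noise, we prove the following.

- For a particular density on a segment with uniform noise, near-optimal models have no spectral gap beyond a power of a logarithm and admit no compression. In the plane they are asymptotically isotropic (Theorem 1).
- With a varying noise width, the variances agree up to a constant factor. The reported dimension is then the ambient one, which is the largest possible error (Theorem 2).
- The RAE error bound has no counterpart that depends only on the latent variances and the terms of the training loss (Corollary 3).

### 1.2 Outline

Section 2 fixes notation and Section 3 states the examples. Section 4 gives lower bounds that hold for every flow, and Section 5 gives upper bounds by coiling. Section 6 discusses the scope of the results. Proofs are in the appendices.

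## 2 Notation

*Models.* A model is a pair $(\varphi,A)$, where $\varphi$ is a smooth diffeomorphism of $\mathbb R^d$ and $A=\operatorname{diag}(a_1,\dots,a_d)$ is positive definite. Its density is $q=(\gamma_A\circ\varphi)\,J$, where $\gamma_A$ is the $\mathcal N(0,A)$ density and $J=|\det D\varphi|$. We write $\operatorname{cond}(A)=a_{\max}/a_{\min}$, and $\varphi_{-j}$ for $\varphi$ with its $j$-th coordinate deleted.

*Excess loss.* Let $X\sim p$. After subtracting the entropy of $p$, the training loss of DBSS (their Section 5) is

$$\mathcal E=\mathrm{KL}(p\,\|\,q)+\lambda_{\rm vol}\,\mathbb E\log^2 J(X)+\lambda_{\rm iso}\,\mathbb E\|D\varphi(X)^\top D\varphi(X)-I\|_F^2 . \tag{1}$$

Let $\mathcal E_*$ be its infimum over all models. A model is *$K$-optimal* if $\mathcal E\le K\mathcal E_*$. In our examples $\mathcal E_*>0$, so every minimizing sequence is eventually $2$-optimal. Replacing the divergence in (1) by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ defines a quantity $\mathcal H\le\mathcal E$.

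*Riemannian autoencoder.* For a threshold $\varepsilon\in[0,1]$, the reported dimension $d_\varepsilon$ is the least $d'\ge1$ such that the $d-d'$ smallest variances sum to at most $\varepsilon\operatorname{tr}A$. The RAE sets the corresponding coordinates of $\varphi(x)$ to zero and applies $\varphi^{-1}$. Note that

$$d_\varepsilon=d\quad\text{whenever}\quad \varepsilon<\frac1{d\,\operatorname{cond}(A)}. \tag{2}$$

*Conventions.* We fix $d\ge2$, $\lambda_{\rm vol},\lambda_{\rm iso}>0$ and $K\ge1$. Positive constants $c,C$ depend only on these and may change from line to line. The noise width $\sigma$ is always below a threshold with the same dependence. The unit ball has volume $\omega_d$.

## 3 Straight lines that optimal flows do not compress

Let $w:\mathbb R\to(0,1]$ be smooth with $\int_0^\infty w=\infty$. Put $m(t)=\int_0^{\max(t,0)}w$ and define

$$\Omega=\Big\{x:\ 0<m(x_1)<\tfrac1\sigma,\ \ |x_2|<\tfrac\sigma2w(x_1),\ \ |x_j|<\tfrac\sigma2\ \ (j\ge3)\Big\},$$

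$$p=\frac{e^{-v}}{Z}\,\mathbf 1_\Omega,\qquad v(x)=m(x_1)^{2/d}. \tag{3}$$

This density is constant on cross-sections and decreases along the first axis. The variable $m(X_1)$ has density proportional to $e^{-t^{2/d}}$ on $(0,1/\sigma)$, and $Z\asymp\sigma^{d-1}$. If $w\equiv1$, the data are a point on a segment plus independent uniform noise in the normal directions. For $w\equiv1$ and $d=2$ the density is log-concave.

PCA handles these data correctly. The covariance is diagonal by symmetry. Since $m$ is 1-Lipschitz, $\operatorname{Var}X_1\ge\operatorname{Var}m(X_1)\ge c$, while the other variances are at most $\sigma^2/12$. Thus PCA reports dimension one for every $\varepsilon\ge C\sigma^2$, with mean squared error at most $d\sigma^2/12$.

**Theorem 1 (uniform noise).** *Let $w\equiv1$. Then*

$$c\,\sigma^{2/d}\le\mathcal E_*\le C\,\sigma^{2/d}\log(1/\sigma),$$

*and every $K$-optimal model has the following properties.*

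1. *$\operatorname{cond}(A)\le C\log^d(1/\sigma)$. Hence $d_\varepsilon=d$ for all $\varepsilon\le c\log^{-d}(1/\sigma)$.*
2. *For every $j$ and every Borel map $g:\mathbb R^{d-1}\to\mathbb R^d$,*
$$\mathbb E\,|g(\varphi_{-j}(X))-X|^2\ge c .$$
*This holds for every model with $\mathcal E\le c_0$, where $c_0>0$ does not depend on $\sigma$.*
3. *If $d=2$, then $\operatorname{cond}(A)\le1+\sigma^{1/25}$. Hence $d_\varepsilon=2$ for each fixed $\varepsilon<1/2$ once $\sigma$ is small enough.*

By part 2, no choice of threshold gives a useful autoencoder. The RAE either keeps all $d$ coordinates or makes an error of order one. Moreover, every model that compresses accurately has a loss exceeding the optimum by a constant.

The logarithm in the upper bound comes from the tightest turns of the coil. Making the data thinner there removes it.

**Theorem 2 (varying noise width).** *There is a profile $w$, depending on $d$ and $\sigma$ only, for which*

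$$c\,\sigma^{2/d}\le\mathcal E_*\le C\,\sigma^{2/d}$$

*and every $K$-optimal model has $\operatorname{cond}(A)\le C$. Hence there is $\varepsilon_0>0$, independent of $\sigma$, such that every $K$-optimal model reports $d_\varepsilon=d$ for all $\varepsilon\le\varepsilon_0$. Part 2 of Theorem 1 also holds.*

**Corollary 3.** *In either theorem, take $K$-optimal models and $\varepsilon\in[1/d,1]$. As $\sigma\to0$, all three terms of (1) tend to zero and $\operatorname{tr}A\to0$. The mean squared error of the RAE stays above $c$.*

The error bound of DBSS has leading term $\varepsilon C_\varphi\operatorname{tr}A$. It assumes that the data follow the model, and $C_\varphi$ involves suprema over all of $\mathbb R^d$. Corollary 3 does not contradict that bound. It shows that a small likelihood gap and small penalties cannot replace those assumptions.

**Remark 1 (smooth densities).** Theorem 1 also holds for smooth positive densities proportional to $\exp(-|\varphi_0(x)|^2/2)$, with $\varphi_0$ a diffeomorphism, chosen close enough to (3). These belong to the unimodal family of DBSS. See Appendix D.

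**Remark 2 (higher intrinsic dimension).** Taking products gives data within $O(\sigma)$ of a $k$-plane in $\mathbb R^{kn}$, for any $k\ge1$ and $n\ge2$. The conclusions of Theorem 2 hold for them, with $\mathcal E_*\asymp\sigma^{2/n}$. See Appendix D.

## 4 Lower bounds for densities that are flat at the noise scale

The lower bounds use little about (3). Let $p=e^{-v}\mathbf 1_\Omega/Z$ with $\Omega$ open and $v:\mathbb R^d\to\mathbb R$ continuous. Let $h,\Lambda>0$ satisfy $\Lambda\sqrt d\,h\le1$. Call $x$ *regular* if

- the closed ball of radius $\sqrt d\,h$ about $x$ lies in $\Omega$;
- $|v(x)|\le\Lambda$;
- $|v(x')-v(x)|\le\Lambda|x'-x|$ whenever $|x'-x|\le1/\Lambda$.

We say that $p$ is *$(h,\Lambda)$-flat* if $X$ is regular with probability at least $0.99$.

**Proposition 4.** *There is $c_0>0$, depending only on $d$ and the weights, such that the following holds. If $p$ is $(h,\Lambda)$-flat and a model has $\mathcal H\le c_0$, then*

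1. *$\Delta:=\frac12\log\det(2\pi A)-\log Z$ satisfies $|\Delta|\le\Lambda+d+1$;*
2. *$a_{\min}\ge c\,h^2/(\mathcal H+\Lambda^2h^2)$;*
3. *$\mathbb P\big(|g(\varphi_{-j}(X))-X|\ge\frac1{50\Lambda}\big)\ge\frac12$ for every $j$ and every Borel $g$.*

A good model must reproduce the value of the data density at most points. That value is nearly constant across the tube, so the latent Gaussian cannot vary on the scale of the tube's width. It also depends on every latent coordinate, so none of them can be discarded.

In the plane there is a further constraint. The image of the strip follows the level ellipses of the Gaussian at unit speed, and so it spreads its mass according to arc length. This agrees with the Gaussian only when the ellipses are circles.

**Proposition 5.** *Let $p$ be as in (3) with $d=2$ and $w\equiv1$. Every model with $\mathcal H\le C\sigma\log(1/\sigma)$ has $\operatorname{cond}(A)\le1+\sigma^{1/25}$.*

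The proofs are in Appendices A and C.

## 5 Upper bounds by coiling

Call $w$ *admissible* if $|w'|\le1/\sigma$ and $\mathbb P(w(X_1)<\delta)\le C\delta$ for all $\delta>0$. The constant profile is admissible.

**Proposition 6.** *For $w\equiv1$ we have $\mathcal E_*\le C\sigma^{2/d}\log(1/\sigma)$. There is also an admissible $w$, depending only on $d$ and $\sigma$, for which $\mathcal E_*\le C\sigma^{2/d}$.*

We first fill a half-space of dimension $d-1$ with a single tube made of almost semicircular arcs, ordered by distance from the origin. We then revolve the half-space about its boundary and wind the data helically along the revolved tube. All sharp turns and gaps lie near a subspace of codimension two, where the Gaussian has little mass. Appendix B gives the details, and Appendix D deduces the results of Section 3.

## 6 Conclusions

The isometry penalty can break the symmetry between latent variances in the wrong direction. For every choice of positive weights, there are unimodal data along a straight line for which it selects a flat spectrum. A recovery guarantee covering such data must therefore use something besides optimality for (1), such as the architecture, the optimizer, or control of the flow away from the data.

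Our results concern the population loss over all diffeomorphisms, in fixed dimension and for small noise. They do not predict what a network of fixed size finds by gradient descent, and they do not cover the Hessian penalty that DBSS add for images. They also use noise that is nearly flat across its support, as dequantization noise is. Some such assumption is needed, since for centred Gaussian data the PCA rotation has $\mathcal E=0$. We leave open the case of a non-Gaussian signal with Gaussian noise. We also leave open whether the logarithmic factor in Theorem 1(1) can be removed for $d\ge3$.

## Appendix A: Proof of Proposition 4

**Preliminary estimates.** On $\Omega$ define

$$W=A^{-1/2}\varphi,\qquad \ell=\log(p/q),\qquad M=\tfrac12|W|^2-v+\Delta=\ell+\log J .$$

We have $H^2(p,q)\ge\mathbb E(1-e^{-\ell/2})^2\ge c\,\mathbb E\min(1,\ell^2)$. Total variation is at most $H$ and is invariant under bijections. Together with the volume penalty, this gives

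$$\mathbb E\min(1,M^2)\le C\mathcal H,\qquad \mathrm{TV}\big(\operatorname{law}W(X),\,\mathcal N(0,I)\big)\le\sqrt{\mathcal H}. \tag{4}$$

Put $\delta=C_1\sqrt{\mathcal H}$. Choose $C_1$ large and then $c_0$ small, so that $\delta\le0.02$ and each of $\mathbb P(|M|>\delta)$, $\mathbb P(J<1/2)$ and $\sqrt{\mathcal H}$ is at most $0.01$. Since $\|F\|_F^2\le d+\sqrt d\,\|F^\top F-I\|_F$, we may also assume $\mathbb E\|D\varphi\|_F^2\le2d$.

**Part 1.** A standard Gaussian vector has squared norm at most $2d$ with probability at least $1/2$. Hence some regular point has $|W|^2\le2d$ and $|M|\le1$. Evaluating $M$ there gives the claim.

**Part 2.** Let $a_j=a_{\min}$. Let $G$ be the set of regular points with $|M|\le\delta$, $J\ge1/2$ and $|W_j|\ge1$. Then $\mathbb P(G)\ge0.31-0.04>1/4$, so

$$\mathbb E\Big[\mathbf 1_G-\frac18-\frac{\|D\varphi\|_F^2}{16d}\Big]\ge0 .$$

Tile $\mathbb R^d$ by cubes of side $h$. Some cube $Q$ of positive probability satisfies the same inequality conditionally. For this cube, $\mathbb P(G\mid Q)\ge1/8$ and $\mathbb E[\|D\varphi\|_F^2\mid Q]\le16d$.

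Since $Q$ contains a regular point, $Q\subset\Omega$ and $v$ oscillates on $Q$ by at most $2\Lambda\sqrt d\,h\le2$. Therefore

$$|G\cap Q|\ge ch^d,\qquad\int_Q\|D\varphi\|_F^2\le Ch^d .$$

By the Poincaré and Chebyshev inequalities, a subset $G'\subset G\cap Q$ of volume at least $ch^d$ is mapped into a ball of radius $Ch$. Because $\varphi$ is injective and $J\ge1/2$ on $G'$, we get $|\varphi(G')|\ge ch^d$.

On $G'$ the values of $|W|^2/2$ lie in an interval of length $\tau=2\delta+2\Lambda\sqrt d\,h$, and $|W_j|\ge1$. Each line parallel to the $j$-th axis therefore meets $\varphi(G')$ in a set of length at most $2\tau\sqrt{a_j}$. Fubini's theorem gives $ch^d\le Ch^{d-1}\tau\sqrt{a_j}$, which is the claim.

**Part 3.** Write $\hat X=g(\varphi_{-j}(X))$, which is a function of $W_{-j}$. Suppose that $X$ is regular, $|M|\le0.02$ and $|\hat X-X|<1/(50\Lambda)$. Then $|v(\hat X)-v(X)|\le0.02$, and so

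$$\big|\tfrac12W_j^2-b(W_{-j})\big|\le0.04,\qquad b(W_{-j})=v(\hat X)-\Delta-\tfrac12|W_{-j}|^2 .$$

For any real $b$, the set $\{t:|t^2/2-b|\le0.04\}$ has length at most $0.8$, hence standard Gaussian measure at most $0.32$. By (4), the displayed event has probability at most $0.33$. It follows that $\mathbb P(|\hat X-X|<1/(50\Lambda))\le0.35$. ∎

**Lemma A.1.** *If $w$ is admissible, then (3) is $(c\sigma,C)$-flat. Every model with $\mathcal H\le c_0$ satisfies, with $t=\sigma^{-2/d}\mathcal H$,*

$$t\ge c,\qquad \frac ct\le\frac{a_i}{\sigma^{2-2/d}}\le C\,t^{d-1}\quad(1\le i\le d). \tag{5}$$

*Proof.* For a large constant $\Lambda$, we have $m(X_1)\in[2/\Lambda,\Lambda]$ with probability as close to one as we wish. Since $m$ is 1-Lipschitz, both conditions on $v$ hold on this event.

Outside an event of probability $C\delta$, we have $w(X_1)\ge\delta$ and $X$ is at distance at least $\delta^2\sigma$ from the boundary of its cross-section. The lateral boundary of $\Omega$ has slope at most $1/2$, so on these two events $\Omega$ contains the closed ball of radius $\delta^2\sigma/2$ about $X$. A small constant $\delta$ gives flatness.

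Part 1 of Proposition 4 now gives $\det A\asymp\sigma^{2(d-1)}$, so $a_{\min}\le C\sigma^{2-2/d}$. Part 2 gives $\mathcal H+C\sigma^2\ge c\sigma^{2/d}$. As $d\ge2$, this implies $t\ge c$, and then $a_{\min}\ge c\sigma^2/\mathcal H$. Finally, $a_{\max}\le\det A/a_{\min}^{d-1}$. ∎

## Appendix B: Proof of Proposition 6

We use two published facts.

- **Ordering** (Sekanina, 1960; Karaganis, 1968). Given two distinct vertices of a finite connected graph, all the vertices can be listed without repetition, starting at one and ending at the other, so that consecutive vertices have graph distance at most three.
- **Extension** (Palais, 1960; Hirsch, 1976, Chapter 8). A smooth embedding into $\mathbb R^d$ of a neighbourhood of a closed ball agrees on the ball with a diffeomorphism of $\mathbb R^d$. This diffeomorphism can be taken to be an orthogonal linear map outside a compact set. The same holds for a closed box, since every neighbourhood of the box contains a smooth convex body containing it.

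### B.1 Filling a half-space

Write points of $\mathbb R^{d-1}$ as $(r,\zeta)$ with $\zeta\in\mathbb R^{d-2}$. For $d\ge3$, split $\zeta=(y,z)\in\mathbb R\times\mathbb R^{d-3}$ and set $\bar r=\sqrt{r^2+y^2}$. For $d=2$, read $1/\bar r$ as zero. Let $U=(-\frac12,\frac12)^{d-2}$.

**Lemma B.1.** *There is a smooth injective map $\Gamma:[0,\infty)\times U\to\{r\ge1\}$ such that $\Gamma_0(s)=\Gamma(s,0)$ has unit speed and the following hold. Here $r_0(s)$ is the first coordinate of $\Gamma_0(s)$, while $r$ and $\bar r$ are evaluated at $\Gamma(s,u)$.*

- (a) *$\|D\Gamma\|+\|(D\Gamma)^{-1}\|\le C$.*
- (b) *The image contains almost every point with $r>C$.*
- (c) *Where $r>C$, we have $\operatorname{dist}(D\Gamma,O(d-1))\le C/\bar r$ and $|r/r_0-1|\le C/\bar r$.*
- (d) *If $\omega_d\rho^d=2\pi\int_0^s r_0$, then $\big|\rho-|\Gamma_0(s)|\big|\le C$.*

*Proof.* For $d=2$ take $\Gamma(s)=s+1$. Assume now that $d\ge3$.

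*Arcs.* In the $(r,y)$-plane, fix a closed convex set $B\subset\{r\le5\}$ with smooth boundary such that $B\cap\{r\le4\}=\{r\le4,\ |y|\le1\}$. For an integer $j\ge2$, let $\alpha_j$ be the part of the curve $\{\operatorname{dist}(\cdot,B)=j-1\}$ in $\{r\ge3\}$. It ends at $(3,\pm j)$, is parallel to the $r$-axis for $r\le4$, and has curvature at most $1/(j-1)$.

Write its points as $\beta+(j-1)\nu$, where $\beta$ runs over a fixed compact part of $\partial B$ and $\nu$ is the outer normal. The normal turns through an angle $\pi$ and its $r$-component $\nu_r$ is nonnegative. On $\alpha_j$ we therefore have

$$\bar r=j+O(1),\qquad 0\le\nu_r\le\frac r{j-1},\qquad\int_{\alpha_j}r\,ds=2j^2+O(j). \tag{6}$$

Use the arcs $\alpha_j\times\{z\}$, indexed by $k=(j,z)\in\mathcal I=\{2,3,\dots\}\times\mathbb Z^{d-3}$. Thicken each by less than $1/2$ in the direction $\pm\nu$ and in each $z$-direction. By uniqueness of nearest points in $B$, these tubes are injectively parametrized and pairwise disjoint. They cover almost all of $\{r>6\}$.

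*Order.* We enumerate $\mathcal I$ as $k_1,k_2,\dots$ so that

$$|k_{i+1}-k_i|\le C,\qquad |k_i|\le|k_{i'}|+C\quad(i<i'). \tag{7}$$

For $d=3$ use the natural order. For $d\ge4$ put $D=10d$ and

$$\mathcal I_n=\{k\in\mathcal I:\ Dn\le|k|<D(n+1)\},\qquad n\ge0 .$$

Consider the connected hemisphere $\{(j,z)\in\mathbb R^{d-2}:j\ge0,\ |(j,z)|=D(n+\frac12)\}$. Each of its points is within $2+\sqrt d<D/2$ of $\mathcal I$, hence of $\mathcal I_n$. Each point of $\mathcal I_n$ is within $D/2$ of the hemisphere. So joining points at distance at most $2D$ makes $\mathcal I_n$ a connected graph. By the ordering fact, we can list $\mathcal I_n$ from $(Dn+2,0)$ to $(Dn+3,0)$ with steps of length at most $6D$. Concatenating these lists gives (7).

*Connectors.* Traverse the arcs in this order, alternately from $y>0$ to $y<0$ and back. We must then join pairs of endpoints $(3,P_i)$ and $(3,P_i')$. The points $P_i,P_i'\in\mathbb Z^{d-2}$ are all distinct, and $|P_i-P_i'|\le C$.

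Choose a simple polygonal path in $\mathbb R^{d-2}$ from $P_i$ to $P_i'$ that avoids all other integer points and depends, up to translation, only on $P_i'-P_i$. This is possible for $d\ge4$. For $d=3$ the two points are adjacent and we use the segment. Each path meets a bounded number of others. We can therefore colour the paths with $L\le C$ colours so that paths of the same colour are disjoint.

A connector of colour $l\in\{1,\dots,L\}$ descends from $(3,P_i)$ to the level $r=3-l/(L+1)$, follows its path at that level, and ascends to $(3,P_i')$. These connectors are pairwise disjoint. Up to integer translations in $\zeta$ there are only finitely many of them, so their mutual distances are at least $c$. Round their corners slightly. The arcs and connectors now form a smooth embedded curve $\Gamma_0$, which we parametrize by arc length.

*Thickening.* On each arc take the normal frame consisting of $\pm\nu$ and the $z$-directions. Choose the sign so that the tangent followed by this frame is positively oriented. Since $SO(d-2)$ is connected, these frames extend over the connectors to a smooth orthonormal normal frame $F(s)$. Only finitely many different extensions are needed. Put

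$$\Gamma(s,u)=\Gamma_0(s)+b(r_0(s))\,F(s)u ,$$

where $b$ is smooth and nondecreasing, equals a constant $b_0>0$ on $r\le3$, and equals $1$ on $r\ge4$.

By finiteness, a small $b_0$ makes the tubes around the connectors embedded, pairwise disjoint and contained in $\{1\le r\le3\}$, with uniform bounds on the derivative and its inverse. On the arcs, the curvature bound and (6) give (a) and (c). This proves injectivity and (a)–(c).

*Volume.* Suppose $s$ lies on the $i$-th arc or on the connector after it. Then $|\Gamma_0(s)|=|k_i|+O(1)$. By (7), the completed arcs include all those with $|k|<|k_i|-C$, and all arcs begun have $|k|\le|k_i|+C$. By (6), each arc with its connector contributes $4\pi j^2+O(j)$ to $2\pi\int r_0$. Comparing the sum with an integral gives, for $t\ge1$,

$$\sum_{k\in\mathcal I,\ |k|\le t}\big(4\pi j^2+O(j)\big)=\int_{j>0,\ |(j,z)|\le t}4\pi j^2\,dj\,dz+O(t^{d-1})=\omega_dt^d+O(t^{d-1}).$$

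Thus $\rho^d=|k_i|^d+O(|k_i|^{d-1})$, which gives (d). ∎

### B.2 Winding the data

The excess loss is unchanged when the data and the latent space are dilated by the same factor. We dilate both by $1/\sigma$, so that the cross-section of the data has sides $w,1,\dots,1$. Define $R\asymp\sigma^{-1/d}$ by $\omega_d(2R^2)^{d/2}=1/\sigma$. Take $A=R^2I$ in these units, and write $\gamma$ for $\mathcal N(0,R^2I)$.

We treat both assertions together, by choosing the pitch of the helix to be

$$f(s)=1\quad\text{(first case)},\qquad f(s)=\frac{r_0(s)}{\sqrt{r_0(s)^2+R^2}}\quad\text{(second case)}.$$

In both cases $|f'|\le\kappa:=f/r_0\le1$. In the second case $\kappa\le1/R$.

Let $S'=f(S)$ with $S(0)=1$. For $\theta\ge-1/2$, define a coordinate $x_1$ and the profile $w$ by

$$x_1=2\pi\int_0^\theta r_0(S),\qquad w(x_1)=f(S(\theta)).$$

Extend $w$ smoothly to $\mathbb R$ with values in $(0,1]$ and $|w'|\le1$. This is possible because $|w'|=|f'|f/(2\pi r_0)\le1/(2\pi)$. In the first case we take $w\equiv1$. Put $t=x_2/w(x_1)$ and $u=(x_3,\dots,x_d)$, and set

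$$\Phi(x)=(r\cos2\pi\theta,\ r\sin2\pi\theta,\ \zeta),\qquad(r,\zeta)=\Gamma\big(S(\theta+t),u\big).$$

The image determines $\theta+t$, $u$, and $\theta$ modulo one. Hence $\Phi$ is injective for $|t|<1/2$ and $u\in U$. We regard $r$ and $\bar r$ as functions on the latent space, namely the norms of the first two and of the first three coordinates.

*Strain.* Let $e_\theta$ be the angular unit vector. It is orthogonal to the rotated half-space that contains the derivatives of $\Gamma$. With $r_0$, $f'$ and $\kappa$ evaluated at $S(\theta)$,

$$\partial_1\Phi=\frac r{r_0}e_\theta+\frac{S'(\theta+t)(1-tf')}{2\pi r_0}\,\partial_s\Gamma,\qquad\partial_2\Phi=\frac{S'(\theta+t)}{S'(\theta)}\,\partial_s\Gamma,\qquad\partial_u\Phi=\partial_u\Gamma .$$

We have $(\log S')'=f'(S)$, and $r_0\ge1$ is 1-Lipschitz. So between $\theta$ and $\theta+t$, both $S'$ and $r_0(S)$ change by a factor $e^{O(\kappa)}$. Also $r\asymp r_0$ by (a).

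The matrix $D\Phi$ is block triangular with respect to $e_\theta$ and the half-space. It follows that $D\Phi$ and its inverse are bounded. By (c), $D\Phi$ is within $C(\kappa+1/\bar r)$ of an orthogonal matrix wherever $r>C$. With $J=|\det D\Phi|$, we obtain

$$\|D\Phi^\top D\Phi-I\|_F+|\log J|\le C\,\eta(\Phi),\qquad
\eta=\mathbf 1_{r\le C}+\frac1{\bar r}+\begin{cases}r^{-1}\mathbf 1_{r\ge1}&\text{(first case)},\\ R^{-1}&\text{(second case)}.\end{cases}$$

Integration in polar coordinates gives

$$\int\eta^2\,d\gamma\le\begin{cases}CR^{-2}\log R&\text{(first case)},\\ CR^{-2}&\text{(second case)}.\end{cases} \tag{8}$$

*Likelihood.* Define $\rho=\rho(x_1)$ by

$$\omega_d\rho^d=\int_0^{x_1}w=2\pi\int_1^{S(\theta)}r_0 .$$

By (a) and (d), $|\Phi|=\rho+O(1)$. By the choice of $R$, the data density in the present units is

$$p=\frac{(2\pi R^2)^{-d/2}}{1-\tau}\,e^{-\rho^2/(2R^2)},\qquad 0<\rho<\rho_{\max}.$$

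Here $\rho_{\max}^2=2R^2\sigma^{-2/d}\asymp R^4$, and $\tau\le e^{-cR^2}$ is the $\gamma$-mass outside the ball of radius $\rho_{\max}$. The log-likelihood ratio of the data to the density induced by $\Phi$ is

$$\ell=\frac{|\Phi|^2-\rho^2}{2R^2}-\log J-\log(1-\tau).$$

It satisfies

$$|\ell|\le C\Big(\frac{1+|\Phi|}{R^2}+|\log J|\Big)\le C. \tag{9}$$

In particular, the law of $\Phi(X)$ is at most $C\gamma$. By (8) and (9), both penalties and $\mathbb E\ell^2$ are at most a constant times the right side of (8).

Next, $\Phi(\Omega)$ contains almost every point with $r>C$ and norm below $\rho_{\max}-C$. Indeed, by (b) such a point is a rotation of $\Gamma(S(\theta'),u)$, where $\theta'>1$ if $C$ is large. Choose $\theta$ within $1/2$ of $\theta'$ to give the correct angle. Then $\theta>0$, and $\rho<\rho_{\max}$ because $|\Phi|=\rho+O(1)$. Hence $1-\gamma(\Phi(\Omega))\le CR^{-2}$.

Since $\mathbb Ee^{-\ell}=\gamma(\Phi(\Omega))$ and $\ell$ is bounded,

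$$\mathbb E\ell=\mathbb E[\ell+e^{-\ell}-1]+1-\gamma(\Phi(\Omega))\le C\,\mathbb E\ell^2+CR^{-2}.$$

As $R^{-2}\asymp\sigma^{2/d}$, the map $\Phi$ achieves the two claimed bounds.

*Admissibility.* In the second case, $w<\delta\le1/2$ implies $r_0\le2\delta R$ and hence $r\le C\delta R$. This event has probability at most $C\delta^2$, because the law of $\Phi(X)$ is at most $C\gamma$. The bound $|w'|\le1$ becomes $|w'|\le1/\sigma$ in the original units.

*Passing to a diffeomorphism.* For $1/2<\beta<1$, the map $\Phi(x_1,\beta x_2,\dots,\beta x_d)$ is a smooth embedding of a neighbourhood of $\overline\Omega$. The set $\overline\Omega$ is the image of a closed box under the diffeomorphism that multiplies $x_2$ by $w(x_1)$. By the extension fact, the embedding agrees on $\Omega$ with a diffeomorphism of $\mathbb R^d$. The loss depends only on the restriction to $\Omega$. As $\beta\to1$, it converges to the value computed above by bounded convergence. ∎

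## Appendix C: Proof of Proposition 5

We use the rigidity theorem of Friesecke, James and Müller (2002). For every square $Q$ and every $\varphi\in W^{1,2}(Q;\mathbb R^2)$ there is a rotation $O$ with

$$\int_Q\|D\varphi-O\|_F^2\le C\int_Q\operatorname{dist}^2(D\varphi,SO(2)),$$

where $C$ is absolute. Applying it on squares as wide as the strip, to bound the curvature of an averaged centre line, follows their method for plates.

The notation $\tilde O$ hides powers of $\log(1/\sigma)$. Keep $W,M,\Delta$ from Appendix A; here $v=x_1$ on $\Omega$. By (5), the matrix $B=(A/\sigma)^{1/2}$ and its inverse have norm $\tilde O(1)$. Also $|\Delta|\le C$. After reflecting one latent coordinate if necessary, $\det D\varphi>0$. Then $\operatorname{dist}(D\varphi,SO(2))\le\|D\varphi^\top D\varphi-I\|_F$.

**Step 1: good windows.** Let $I=[t_0,t_0+1]$ with $t_0=|\Delta|+2$, and put

$$e=\min(1,M^2)+\operatorname{dist}^2(D\varphi,SO(2)).$$

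On the part of the strip over $[t_0-1,t_0+2]$ we have $p\ge c/\sigma$. By (4), the Lebesgue integral of $e$ over this part is $\tilde O(\sigma^2)$.

Let $Q_t$ be the square of side $\sigma$ centred at $(t,0)$, and let $e_t$ be the mean of $e$ over $Q_t$. Put $N=\sigma^{-1/24}$ and divide $I$ into equal windows of length $\asymp N\sqrt\sigma$. Call a window $I'$ *good* if the integral of $e$ over $\bigcup_{t\in I'}Q_t$ is at most $N^2\sigma^{5/2}$. The fraction of bad windows is $\tilde O(1/N)$. On a good window,

$$\sup_{I'}e_t\le N^2\sigma^{1/2},\qquad\int_{I'}e_t\,dt\le N^2\sigma^{3/2}. \tag{10}$$

**Step 2: the centre line.** Fix a smooth probability density $\chi$ with compact support in $(-\frac12,\frac12)$, and set

$$y(t)=\sigma^{-2}\int_{Q_t}\chi\Big(\frac{x_1-t}\sigma\Big)\varphi(x)\,dx .$$

Then $y'$ is the same weighted mean of $\partial_1\varphi$. Rigidity on $Q_t$, the identity $\int\chi'=0$, and the Poincaré inequality give

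$$\big||y'|-1\big|\le C\sqrt{e_t},\qquad|y''|\le\frac{C\sqrt{e_t}}\sigma,\qquad\sigma^{-2}\int_{Q_t}|\varphi-y(t)|^2\le C\sigma^2(1+e_t). \tag{11}$$

Fix a good window. Put $s=t/\sqrt\sigma$ and $\xi(s)=A^{-1/2}y(t)$, and denote $s$-derivatives by dots. The window has length $\asymp N$ in the variable $s$. By (10) and (11),

$$|B\dot\xi|=1+O(N\sigma^{1/4}),\qquad\int|B\ddot\xi|^2\,ds\le CN^2. \tag{12}$$

**Step 3: the centre line follows a level set.** By Markov's inequality, each $Q_t$ with $t$ in the window contains a point $x$ with $|M(x)|\le2\sqrt{e_t}$ and $|\varphi(x)-y(t)|\le C\sigma$. At this point $|W(x)-\xi|=\tilde O(\sqrt\sigma)$. Hence $V=|\xi|^2/2$ satisfies

$$V=t-\Delta+O(N\sigma^{1/4}).$$

Throughout the window we thus have $|\xi|=\rho_0+O(N\sigma^{1/4})$, for a constant $\rho_0\in[2,C]$.

Since $\ddot V=|\dot\xi|^2+\xi\cdot\ddot\xi$, estimate (12) shows that $\dot V$ oscillates by $\tilde O(N\sqrt\tau)$ on any subinterval of length $\tau\le1$. The mean of $\dot V$ on such a subinterval is $O(N\sigma^{1/4}/\tau)$. Taking $\tau=\sigma^{1/6}$ gives

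$$\sup|\dot V|=\tilde O(N\sigma^{1/12})=\tilde O(1/N).$$

Write $\xi=|\xi|(\cos\vartheta,\sin\vartheta)$ and $G(\vartheta)=|B(-\sin\vartheta,\cos\vartheta)^\top|$. The radial velocity of $\xi$ is $\tilde O(1/N)$, so (12) gives

$$\rho_0\,G(\vartheta)\,|\dot\vartheta|=1+\tilde O(1/N).$$

Thus $\vartheta$ is monotone, and each full turn takes time $\tilde O(1)$. The mean of $\cos2\vartheta$ over the window is therefore $\mu+\tilde O(1/N)$, where

$$\mu=\frac{\int_0^{2\pi}G(\vartheta)\cos2\vartheta\,d\vartheta}{\int_0^{2\pi}G(\vartheta)\,d\vartheta}.$$

**Step 4: comparison with the Gaussian.** Let $\Psi(W)=(W_1^2-W_2^2)/|W|^2$, with $\Psi(0)=0$. Then $|\Psi|\le1$, and $|\Psi(W)-\Psi(\xi)|\le C|W-\xi|$ when $|\xi|\ge1$. By (11), on a good window the mean of $\Psi(W)$ over $Q_t$ is $\cos2\vartheta+\tilde O(\sqrt\sigma)$.

We now average over $t$. The two ends of a window contribute a relative error $O(\sqrt\sigma/N)$, and $p$ is constant on a window up to a factor $1+O(N\sqrt\sigma)$. Adding the bad windows, we find

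$$\mathbb E[\Psi(W);\,X_1\in I]=\mu\,\mathbb P(X_1\in I)+\tilde O(1/N). \tag{13}$$

On the other hand, (4) gives $\mathbb P(|M|>\sigma^{1/4})=\tilde O(\sqrt\sigma)$. So the events $\{X_1\in I\}$ and $\{|W|^2/2+\Delta\in I\}$ differ by an event of probability $O(\sigma^{1/4})$. The function $\Psi$ has zero standard Gaussian integral over every centred annulus. By the total variation bound in (4), the left side of (13) is $O(\sigma^{1/4})$. Since $\mathbb P(X_1\in I)\ge c$, we conclude that $\mu=\tilde O(1/N)$.

Finally, $G$ is proportional to $\sqrt{1-\beta\cos2\vartheta}$, where $\beta=(a_1-a_2)/(a_1+a_2)$. Pairing $\vartheta$ with $\vartheta+\pi/2$ gives

$$\Big|\int_0^{2\pi}\cos2\vartheta\,\sqrt{1-\beta\cos2\vartheta}\,d\vartheta\Big|=\int_0^{2\pi}\frac{|\beta|\cos^22\vartheta}{\sqrt{1-\beta\cos2\vartheta}+\sqrt{1+\beta\cos2\vartheta}}\,d\vartheta\ge\frac{\pi|\beta|}2 .$$

Also $\int_0^{2\pi}\sqrt{1-\beta\cos2\vartheta}\,d\vartheta\le2\pi$. Hence $|\beta|\le4|\mu|=\tilde O(\sigma^{1/24})$, which proves the claim for small $\sigma$. ∎

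## Appendix D: Proofs of the results in Section 3

**Theorems 1 and 2.** Proposition 6 gives the upper bounds on $\mathcal E_*$. Every model has either $\mathcal H>c_0$ or, by (5), $\mathcal H\ge c\sigma^{2/d}$. This gives the lower bounds.

For small $\sigma$, a $K$-optimal model has $\mathcal H\le K\mathcal E_*\le c_0$. So (5) applies and yields $\operatorname{cond}(A)\le Ct^d$. Here $t\le C\log(1/\sigma)$ in Theorem 1 and $t\le C$ in Theorem 2. The statements about $d_\varepsilon$ follow from (2). The reconstruction bound follows from part 3 of Proposition 4 and Lemma A.1. Part 3 of Theorem 1 is Proposition 5. ∎

**Corollary 3.** We have $\mathcal E\le K\mathcal E_*\to0$, and (5) gives $\operatorname{tr}A\le C\sigma^{2-2/d}\log^{d-1}(1/\sigma)\to0$. If $\varepsilon\ge1/d$, then $a_{\min}\le\varepsilon\operatorname{tr}A$. The RAE therefore drops a coordinate, and the reconstruction bound applies. ∎

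**Remark 1.** Fix $\sigma$ and let $w\equiv1$. Then $p$ is a product of one-dimensional densities, each continuous, positive and nonincreasing on a bounded interval. Approximate each factor by smooth positive densities with a single, nondegenerate critical point. We can make the convergence uniform on that interval and pointwise outside its closure, under a common exponentially decaying bound. Each approximating factor is proportional to $e^{-\phi^2/2}$ for a diffeomorphism $\phi$ of $\mathbb R$, by the Morse lemma. Their product $\tilde p$ thus has the stated form.

Fix a model from Appendix B that is within a factor two of the bound in Proposition 6 and is orthogonal outside a compact set. By dominated convergence, its excess loss for $\tilde p$ converges to its excess loss for $p$. This transfers the upper bound.

For a close enough approximation we also have $\tilde p\ge(1-\sigma^2)p$, and hence $H^2(p,\tilde p)\le2\sigma^2$. The triangle inequality for $H$ then gives, for every model,

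$$\mathcal H_p\le2\,\mathcal E_{\tilde p}+4\sigma^2 ,$$

where the subscript names the data density. All our lower bounds assume only a bound on $\mathcal H_p$, so they transfer as well. An event of $p$-probability at least $1/2$ has $\tilde p$-probability at least $1/4$, which transfers the reconstruction bound. ∎

**Remark 2.** Take $k$ independent copies of the example of Theorem 2 in $\mathbb R^n$, and let $d=kn$. For a product of flows, the divergence and the isometry penalty add. The volume penalty is at most $k$ times the sum of the individual ones. Hence $\mathcal E_*\le C\sigma^{2/n}$.

The proof of Lemma A.1 gives regularity in each factor with any prescribed probability below one. The product density is therefore $(c\sigma,C)$-flat, with $Z\asymp\sigma^{k(n-1)}$. By Proposition 4, a model with $\mathcal H\le c_0$ has $(\det A)^{1/d}\asymp\sigma^{2-2/n}$ and $a_{\min}\ge c\sigma^2/(\mathcal H+\sigma^2)$. As before, this yields $\mathcal E_*\ge c\sigma^{2/n}$, and $\operatorname{cond}(A)\le C$ for every $K$-optimal model. Part 3 of Proposition 4 gives the reconstruction bound. ∎
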